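# A simple query learning algorithm for ordered binary decision diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nakamura [Information and Computation 201 (2005) 178–198] showed that a reduced ordered binary decision diagram (OBDD) with $n$ nodes and $m$ variables can be learned exactly, for a given variable ordering, from at most $n$ equivalence queries and $2n(\lceil\log_2 m\rceil+3n)$ membership queries. We give a short proof of this result by means of a different algorithm. The algorithm keeps a single observation table whose columns are the unprocessed counterexamples, and its analysis needs one invariant. It asks at most $n$ equivalence queries and at most $n(\lceil\log_2 m\rceil+\frac52 n)$ membership queries, less than half of the original bound.

*Keywords:* Ordered binary decision diagram; Query learning; Exact learning; Observation table

## 1. Introduction

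Ordered binary decision diagrams (OBDDs) give every boolean function a canonical and often compact representation [3]. Because they resemble deterministic finite automata (DFAs), they can be learned from equivalence and membership queries by adapting the algorithms of Angluin [1] and of Rivest and Schapire [11]. Gavaldà and Guijarro [5] did so with $O(mn(\log m+n))$ membership queries, where $m$ is the number of variables and $n$ is the number of nodes of the reduced target. The leading factor $m$ arises because a DFA needs states to pass over the variables that an OBDD skips.

Nakamura [9, Theorem 5] removed this factor, obtaining the bounds of $n$ equivalence queries and $2n(\lceil\log_2 m\rceil+3n)$ membership queries. Mizumoto et al. [8] carried his method over to zero-suppressed diagrams. Nakamura [10] later extended it to multi-terminal diagrams and lowered the second bound to $2n(\lceil\log_2 m\rceil+2n)$. Capelli et al. [4] recently gave an Angluin-style learner for a generalization of OBDDs, with query bounds stated only as polynomials.

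This paper proves Nakamura's result with a simpler algorithm, which needs at most $n$ equivalence queries and $n(\lceil\log_2 m\rceil+\frac52n)$ membership queries. As in [9], the algorithm is deterministic, does not know $n$, uses OBDDs with the given ordering as hypotheses, outputs the reduced target, and runs in time $O(nm(\log m+n))$.

The main idea is to let a prefix *overwrite* the beginning of a full assignment. Every assignment can then test prefixes of all lengths, so an edge can be compared directly with the node that it should enter, however many variables lie between them. The skipped variables need no representation, and a counterexample is already a useful test as it stands.

Several ingredients are known. Closed observation tables are from [1], and the argument that follows a counterexample through the hypothesis is from [11]. Keeping a whole counterexample is akin to Maler and Pnueli's rule of keeping all its suffixes [7], although here it costs only one column. The correspondence between nodes and subfunctions is classical [3,12], as is binary search for a relevant variable [2]. Our access strings are those of [9], where scanning the levels along an edge and binary search along an edge also appear.

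Section 2 fixes the model, and Section 3 outlines the earlier proof for comparison. Sections 4 and 5 present the table and the algorithm, Section 6 completes the analysis, and Section 7 concludes.

## 2. Preliminaries

Fix $m\ge1$ and the ordering $\pi:x_1<\dots<x_m$. An *OBDD* is a rooted directed acyclic graph whose sinks carry distinct labels from $\{0,1\}$. Every other node carries a variable and has a 0-edge and a 1-edge, and the variables increase along every path. A node computes the function whose value at $e=e_1\cdots e_m\in\{0,1\}^m$ is the label of the sink reached from that node by taking the $e_i$-edge at each node labeled $x_i$. The OBDD computes the function of its root.

We use one published result [3]: for every boolean function, the reduced OBDD with ordering $\pi$ is unique up to isomorphism, and every other OBDD with ordering $\pi$ for that function has more nodes. Throughout, $f$ is the target function, $D$ is its reduced OBDD, and $n$ is the number of nodes of $D$, sinks included.

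The learner knows $m$ and $\pi$. A *membership query* returns $f(e)$ for a chosen $e\in\{0,1\}^m$. An *equivalence query* $\mathrm{EQ}(H)$ returns YES if the OBDD $H$ computes $f$. Otherwise it returns an arbitrary *counterexample*, that is, an $e$ with $H(e)\ne f(e)$.

All strings are binary and have length at most $m$. The empty string is $\lambda$.

## 3. Nakamura's algorithm for OBDDs

In DFA learning, a prefix $p$ is tested by appending a suffix $t$ and asking for the value at $pt$. For an OBDD this requires $|p|+|t|=m$, so each test applies to prefixes of one length only.

The algorithm of [9] accordingly keeps one classification tree [6] for each length. Its trees have two kinds of tests and a special leaf for prefixes that end in the middle of an edge. The edges of its hypothesis carry strings that assign values to the skipped variables, and the root may be a dummy node. After a separate initialization, each counterexample is analyzed and passed to one of two procedures, which either split a node or insert a node into an edge. The proof checks that both procedures preserve seven conditions on the nodes, trees and edges [9, Lemma 4]. It also shows that a hypothesis with $n$ nodes satisfying these conditions is isomorphic to $D$ [9, Lemma 3].

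The proof below is independent of those lemmas. It has one kind of test and one procedure for adding a node, and its invariant does not mention edges.

## 4. Data structure for OBDDs

### 4.1. Subfunctions and access strings

For a string $p$, define the *subfunction* $f_p$ on all of $\{0,1\}^m$ by

$$f_p(e)=f(p\,e_{|p|+1}\cdots e_m).$$

Each value $f_p(e)$ costs one membership query. We have $f_\lambda=f$, and $f_u$ is the constant $f(u)$ when $|u|=m$. When $|u|<m$,

$$f_u(e)=f_{ub}(e)\qquad\text{for } b=e_{|u|+1}. \tag{1}$$

Follow $p$ from the root of $D$ up to the first node that is a sink or is labeled $x_i$ with $i>|p|$. This node computes $f_p$. Hence

$$\text{there are at most $n$ different subfunctions.} \tag{2}$$

Call $u$ an *access string* if $|u|=m$, or if $|u|<m$ and $f_u\ne f_{u0}$. The latter inequality says that $f_u$ depends on $x_{|u|+1}$. No $f_v$ with $|v|>|u|$ depends on that variable, so

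$$\text{access strings of different lengths have different subfunctions.} \tag{3}$$

### 4.2. The observation table

The learner keeps a set $S$ of strings, which serve as nodes, and a set $E\subseteq\{0,1\}^m$ of counterexamples. The set

$$P(S)=\{\lambda\}\cup\{ub: u\in S,\ |u|<m,\ b\in\{0,1\}\}$$

stands for the root and the outgoing edges. The *table* $(S,E)$ holds the value $f_p(e)$ for each row $p\in S\cup P(S)$ and each column $e\in E$.

A *match* for $p\in P(S)$ is a string $v\in S$ such that

$$|v|\ge|p|\qquad\text{and}\qquad f_v(e)=f_p(e)\ \text{ for all } e\in E.$$

The table is *closed* if every $p\in P(S)$ has a match. In that case, choose any match $\delta(p)$ for each $p$, and define a *hypothesis* $H$ on the node set $S$ as follows.

- The root is $\delta(\lambda)$.
- A node $u$ with $|u|=m$ is a sink labeled $f(u)$.
- A node $u$ with $|u|<m$ is labeled $x_{|u|+1}$, and its $b$-edge enters $\delta(ub)$.

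Nodes not reachable from the root are left out of $H$, though they stay in $S$. The algorithm maintains the following condition.

**C.** The members of $S$ are access strings with pairwise different subfunctions.

By C the sinks have distinct labels, and $|\delta(ub)|>|u|$ by the definition of a match. Thus $H$ is an OBDD with ordering $\pi$.

**Lemma 1.** *Let $H$ be a hypothesis of a closed table $(S,E)$, and let $H(e)\ne f(e)$. Then there are two subfunctions that agree on $E$ and differ at $e$.*

**Proof.** For every $p\in P(S)$, the subfunctions $f_p$ and $f_{\delta(p)}$ agree on $E$. Suppose that each such pair also agrees at $e$, and consider the value $f_u(e)$ as $u$ runs along the path of $e$ in $H$. At the root it is $f_{\delta(\lambda)}(e)=f(e)$. It does not change along an edge, because (1) gives

$$f_u(e)=f_{ub}(e)=f_{\delta(ub)}(e)\qquad\text{for } b=e_{|u|+1}.$$

At the sink it is $H(e)$. Hence $H(e)=f(e)$, a contradiction. □

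## 5. Algorithm

The algorithm Table-OBDD (Fig. 1) adds nodes until the table is closed, submits a hypothesis, and stores the counterexample as a new column. Whenever $S$ or $E$ grows, the new entries of the table are filled in.

> **Algorithm** Table-OBDD
>
> 1. Set $S:=\emptyset$ and $E:=\emptyset$.
> 2. While some $p\in P(S)$ has no match, add NewNode$(p)$ to $S$.
> 3. Build a hypothesis $H$ and ask $\mathrm{EQ}(H)$. If the answer is YES, output $H$ and stop.
> 4. Add the counterexample to $E$ and go to Step 2.

*Fig. 1. The learning algorithm.*

A string $p$ without a match need not be an access string, since it may end in the middle of an edge of $D$. The procedure NewNode (Fig. 2) therefore looks for a new node among $p,p0,p00,\dots$. It spends one query on each known node in an attempt to rule that node out. At the first attempt that fails, it searches the shorter lengths, where all known nodes have already been ruled out.

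> **Procedure** NewNode$(p)$
>
> Write $z_i=p\,0^{\,i-|p|}$ for $|p|\le i\le m$.
>
> 1. For each $v\in S$ with $|v|\ge|p|$, in order of nondecreasing length:
>
>    (a) Choose $e\in E$ with $f_p(e)\ne f_v(e)$.
>
>    (b) Ask for $f_{z_{|v|}}(e)$. If it differs from $f_v(e)$, then $v$ is *ruled out*; go on to the next $v$.
>
>    (c) Otherwise, find by binary search a $j$ with $|p|\le j<|v|$ and $f_{z_j}(e)\ne f_{z_{j+1}}(e)$, and return $z_j$.
>
> 2. Return $z_m$.

*Fig. 2. Finding a new node from a string that has no match.*

For example, let $m=4$ and $f=x_2\wedge x_4$. The first call, NewNode$(\lambda)$, returns $0000$, and the first hypothesis is the constant 0. Suppose that the counterexample is $1111$. Now $\lambda$ has no match. The values $f_{z_i}(1111)$ for $i=0,\dots,4$ are $1,1,0,0,0$, so NewNode$(\lambda)$ returns $0$. Next, $01$ has no match: it has the same row as $0$, but $0$ is too short. NewNode$(01)$ returns $010$, and then NewNode$(0101)$ returns $0101$. The table is now closed, and choosing the shortest matches gives $D$.

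## 6. Correctness and efficiency

**Lemma 2.** *Suppose that $S$ satisfies C and that $p\in P(S)$ has no match. Then NewNode$(p)$ asks at most $|S|+\lceil\log_2m\rceil$ membership queries and returns a string $w\notin S$ such that $S\cup\{w\}$ satisfies C.*

**Proof.** The column $e$ in (a) exists because $v$ is not a match for $p$, and it can be read from the table. If (c) is reached, then

$$f_{z_{|p|}}(e)=f_p(e)\ne f_v(e)=f_{z_{|v|}}(e).$$

So the map $i\mapsto f_{z_i}(e)$ takes different values at the two ends of the interval $[\,|p|,|v|\,]$. Halving the interval repeatedly, always keeping a half whose ends have different values, finds $j$ within $\lceil\log_2m\rceil$ queries. Step (c) is executed at most once, and (b) asks at most $|S|$ queries in total.

The returned string $w$ is an access string, since either $f_w(e)\neq f_{w0}(e)$ or $|w|=m$. It remains to show that $f_w\ne f_u$ for every $u\in S$. If $|u|\ne|w|$, this is (3). If $|u|=|w|$, then $u$ was ruled out, because $|u|\ge|p|$ and the loop either stopped at a string longer than $w$ or ran to its end. Hence $f_u\ne f_{z_{|u|}}=f_w$. □

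**Theorem 3.** *Let $D$ be any reduced OBDD with ordering $\pi$, having $n$ nodes, over $m\ge1$ variables. Table-OBDD outputs $D$ after at most $n$ equivalence queries and at most*

$$n\left(\lceil\log_2m\rceil+\tfrac52n\right)$$

*membership queries. In particular, it asks fewer than $2n(\lceil\log_2m\rceil+3n)$ membership queries.*

**Proof.** The empty set satisfies C. By Lemma 2, every call of NewNode enlarges $S$ and preserves C. Hence, by (2), $|S|\le n$ throughout, and there are at most $n$ calls.

Group the subfunctions into classes according to their values on $E$. There is one class at the start, and by (2) there are never more than $n$. By Lemma 1, every counterexample splits a class. So $|E|\le n-1$, and the algorithm stops after at most $n$ equivalence queries. Its output computes $f$ and has at most $|S|\le n$ nodes, and therefore it is $D$.

We now count membership queries. The sets $S$, $P(S)$ and $E$ only grow, so it suffices to pay for the final table. The rows in $P(S)$ cost at most $(2n+1)(n-1)$ queries. A row $u\in S$ with $|u|<m$ is read from the rows $u0$ and $u1$ by (1), and a row $u\in S$ with $|u|=m$ costs the single query $f(u)$. The table thus costs at most $(2n+1)(n-1)+n<2n^2$ queries. By Lemma 2, the calls of NewNode cost at most

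$$\sum_{s=0}^{n-1}\bigl(s+\lceil\log_2m\rceil\bigr)\le\tfrac12n^2+n\lceil\log_2m\rceil$$

queries. Adding the two bounds proves the theorem. □

**Remark 4** (running time)**.** The time bound $O(nm(\log m+n))$ noted in [9] also holds here. Each membership query takes $O(m)$ steps to write, so it suffices to do the bookkeeping in $O(n^2)$ steps.

Keep $S$ sorted by length, and index the at most $3n+1$ rows by a binary decision tree whose internal nodes test columns and whose leaves are the classes of equal rows. A new column splits the leaves on which it is not constant. A new row is passed down the tree and compared with one row of the leaf it reaches, and that leaf is split if the two differ.

A string $p$ has a match exactly when its leaf contains a member of $S$ of length at least $|p|$. So one traversal, recording a longest member of $S$ in each leaf, yields either $\delta$ or a string without a match. For the column in Step (a), take the test at the lowest common ancestor of the leaves of $p$ and $v$. One traversal finds these columns for all $v$. Each of these operations takes $O(n)$ steps and is performed $O(n)$ times.

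**Remark 5** (multi-terminal diagrams)**.** Lemmas 1 and 2 and the query counts never use the fact that $f$ takes only two values. The same algorithm therefore finds a smallest ordered multi-terminal binary decision diagram for a target with any range, within the query bounds of Theorem 3. This improves the bound $2n(\lceil\log_2m\rceil+2n)$ of [10].

## 7. Conclusions

Once all subfunctions are placed on the common domain $\{0,1\}^m$, Nakamura's query bounds follow from two facts. Each counterexample separates two subfunctions that the table did not yet separate, and each failure of closedness yields a new node for at most $n+\lceil\log_2m\rceil$ queries. There are at most $n$ subfunctions, so neither event can occur more than $n$ times. The number of variables enters the query count only through at most one binary search per node.

## References

[1] D. Angluin, Learning regular sets from queries and counterexamples, Information and Computation 75 (1987) 87–106.

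[2] A. Blum, L. Hellerstein, N. Littlestone, Learning in the presence of finitely or infinitely many irrelevant attributes, Journal of Computer and System Sciences 50 (1995) 32–40.

[3] R.E. Bryant, Graph-based algorithms for Boolean function manipulation, IEEE Transactions on Computers C-35 (8) (1986) 677–691.

[4] F. Capelli, Y. Choi, S. Mengel, M. Muñoz, G. Van den Broeck, A canonical generalization of OBDD, arXiv:2604.05537, 2026.

[5] R. Gavaldà, D. Guijarro, Learning ordered binary decision diagrams, in: Proceedings of the 6th International Workshop on Algorithmic Learning Theory, 1995, pp. 228–238.

[6] M. Kearns, U. Vazirani, An Introduction to Computational Learning Theory, MIT Press, Cambridge, MA, 1994.

[7] O. Maler, A. Pnueli, On the learnability of infinitary regular sets, Information and Computation 118 (1995) 316–326.

[8] H. Mizumoto, S. Todoroki, Diptarama, R. Yoshinaka, A. Shinohara, An efficient query learning algorithm for zero-suppressed binary decision diagrams, in: Proceedings of the 28th International Conference on Algorithmic Learning Theory, PMLR, vol. 76, 2017, pp. 360–371.

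[9] A. Nakamura, An efficient query learning algorithm for ordered binary decision diagrams, Information and Computation 201 (2005) 178–198.

[10] A. Nakamura, Query learning algorithm for ordered multi-terminal binary decision diagrams, Discrete Applied Mathematics 352 (2024) 69–87. Preliminary version: arXiv:2303.03195.

[11] R. Rivest, R. Schapire, Inference of finite automata using homing sequences, Information and Computation 103 (1993) 299–347.

[12] D. Sieling, I. Wegener, NC-algorithms for operations on binary decision diagrams, Parallel Processing Letters 3 (1993) 3–12.
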